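# Minimax estimation of an analytic density from censored circular data with blind arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular variable is recorded only if it falls in an independent random window. We estimate its density on the whole circle when the density is analytic in a strip and the windows cover only a proper subset of the circle, made of finitely many arcs. We prove that the minimax mean integrated squared error has order $n^{-\omega}(\log n)^{-\nu}$ if and only if the observation probability satisfies Szegő's condition. Here $\omega$ is the minimum over the circle of a harmonic measure; $\nu=3/2$ if this minimum is attained once, and $\nu=1/2$ otherwise. In the first case, under Szegő's condition, ignoring the number of censored observations costs at least a factor of order $\log n$. In both cases, under the same condition, adapting to the width of the strip costs a factor of exact order $(\log n)^\omega$.

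## 1. Introduction

Circular data, such as headings or times of day, are often visible only through a window. In the model of Jammalamadaka & Mangalam (2009), an angle $X$ with density $f$ is recorded when it lies in an independent random arc $[L,U]$, and is censored otherwise. Write $\sigma(x)=\mathbb P(x\in[L,U])$. Conanec (2025) estimated $f$ by a quotient and obtained adaptive rates for the mean integrated squared error (MISE). Conanec, Lacour & Pham Ngoc (2025) then found the minimax rate over Sobolev classes and attained it adaptively.

Both papers require Assumption (A): $\inf\sigma>0$. It fails in the fourth simulation model of Conanec (2025), where a von Mises density is seen through a fixed window. There the reported MISE grows from $0.183$ at $n=50$ to $1.211$ at $n=1000$. Over a Sobolev class, a blind arc destroys identifiability. But all the densities in those simulations are analytic, and an analytic density is determined by its restriction to any arc. We ask how well it can be estimated, and what should replace Assumption (A).

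Belitser ('98) estimated an analytic density at a point under moderate right censoring. Ibragimov (2004, 2006) studied entire densities on Euclidean space when only the observations in a bounded set are available. That analytic continuation obeys a power law is classical, through the two-constants theorem. Sharp pointwise exponents for several geometries are in Demanet & Townsend (2019), Trefethen (2020) and Grabovsky & Hovsepyan (2020). Recently, Tamano (2027) found the minimax rate, with its logarithmic factor, for an average treatment effect extrapolated beyond the region of overlap.

A harmonic measure is therefore the expected exponent. In this work we determine what the exponent leaves open. For densities analytic in a strip, when the visible set is a finite union of arcs and not the whole circle, we prove the following.

- The censoring law allows the rate $n^{-\omega}(\log n)^{-\nu}$ exactly when $\log\sigma$ is integrable for harmonic measure. No law with the same visible set allows a faster rate. With one blind arc, the risk has order $(n\bar\sigma)^{-\omega}(\log n)^{-3/2}$, where $\bar\sigma>0$ is a geometric mean of $\sigma$.
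- The exponent $3/2$ comes from counting the censored observations. Without this count it cannot exceed $1/2$. It also drops to $1/2$ when two blind arcs tie for the hardest.
- Under the same integrability condition, adaptation costs a factor of order $(\log n)^\omega$, and one estimator attains this bound on all the classes.

The geometric mean of a weight governs the extremal problems of Szegő, Widom ('69) and Parfenov ('81). Our analytic arguments borrow from that tradition.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Model and estimators

### 2.1. The circular censor model

Let $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, and let $W=[L,U]$ be the anticlockwise arc from $L$ to $U$, with $L\ne U$ almost surely. Take $n$ independent copies $(X_i,W_i)$ of $(X,W)$, where $X$ is independent of $W$. We observe $W_i$ and $\Delta_i=\mathbf 1_{\{X_i\in W_i\}}$, and we observe $X_i$ when $\Delta_i=1$. Set
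$$\hat\sigma(x)=\frac1n\sum_{i=1}^n\mathbf 1_{\{x\in W_i\}},\qquad \|g\|_\sigma^2=\int g^2\sigma,\qquad \|g\|_{\hat\sigma}^2=\int g^2\hat\sigma .$$
The censoring law is fixed as $n\to\infty$.

*Assumption (B):* The support $V$ of $\sigma(x)\,dx$ is a finite union of disjoint closed arcs $V_1,\dots,V_p$ of positive length, and $V\neq\mathbb S^1$.

We call $V$ the visible set, and the components of its complement the blind arcs. Let $d(x)$ be the distance from $x$ to the set of endpoints of $V$. Szegő's condition is the following.

*Condition (S):* $\displaystyle\int_V \frac{\log\sigma(x)}{\sqrt{d(x)}}\,dx>-\infty$.

### 2.2. Analytic classes and harmonic measure

For a real function $g$ and $a>0$, put
$$c_k(g)=\frac1{\sqrt{2\pi}}\int g(x)e^{-ikx}dx,\qquad |g|_a^2=\sum_{k\in\mathbb Z}e^{2a|k|}|c_k(g)|^2 .$$
Let $\mathcal H_a$ be the Hilbert space of real $g$ with $\int g=0$ and $|g|_a<\infty$. Its scalar product is written $\langle\cdot,\cdot\rangle_a$. With $f_0=1/(2\pi)$, we consider the class
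$$\mathcal A(a,Q)=\{f \text{ a density}:\ |f-f_0|_a\le Q\}.$$

If $|g|_a<\infty$, then $g$ extends holomorphically to the cylinder $\mathcal C=\{z\in\mathbb C/2\pi\mathbb Z:|\operatorname{Im}z|<a\}$. For any $g$ holomorphic on $\mathcal C$ and real on $\mathbb S^1$, Parseval's identity gives
$$\tfrac12|g|_a^2\le\sup_{|y|<a}\int|g(x+iy)|^2dx\le|g|_a^2. \tag{2.1}$$
Let $S_m$ be the space of real trigonometric polynomials of degree at most $m$, and $\Pi_m$ the orthogonal projection on it. With $\Phi_a^2=\coth(a)/(2\pi)$, the Cauchy–Schwarz inequality gives
$$\|g\|_\infty\le\Phi_a|g|_a,\qquad \|g-\Pi_mg\|_\infty\le\Phi_ae^{-am}|g|_a. \tag{2.2}$$

Write $\Gamma=\partial\mathcal C$ and $D=\mathcal C\setminus V$. Let $\mu_z$ be the harmonic measure of $D$ at $z$, that is, the exit law of Brownian motion started at $z$. Define
$$w(z)=\mu_z(V),\qquad s(z)=\int_V\log(1/\sigma)\,d\mu_z\in[0,\infty].$$
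The function $w$ is harmonic in $D$. It extends continuously by $1$ on $V$ and by $0$ on $\Gamma$. Set
$$\omega=\omega(a)=\min_{\mathbb S^1}w\in(0,1),\qquad \mathcal X=\{x\in\mathbb S^1:w(x)=\omega\}.$$

**Lemma 2.1.**

(i) *The measure $\mu_z$ has a density $\rho_z$ with respect to length on $V\cup\Gamma$. Uniformly for $z$ in compact subsets of $D$, we have $\rho_z\asymp1$ on $\Gamma$ and $\rho_z\asymp d^{-1/2}$ on $V$.*

(ii) *We have $w''>0$ on each blind arc. Each blind arc therefore contains at most one point of $\mathcal X$.*

(iii) *The function $\omega(a)$ is strictly increasing, and tends to $1$ as $a\to\infty$.*

This is proved in Section 5.1. By (i), $s$ is finite and harmonic in $D$ under (S), and identically infinite otherwise. Put $s_-=\min_{\mathcal X}s$, $s_+=\max_{\mathcal X}s$, and
$$r(N)=N^{-\omega}(\log N)^{-\nu},\qquad \nu=\begin{cases}3/2&\text{if }\mathcal X\text{ is a single point},\\ 1/2&\text{otherwise.}\end{cases}$$

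### 2.3. Our estimator

We use the least squares contrast of Conanec, Lacour & Pham Ngoc (2025),
$$\zeta_n(t)=\|t\|_{\hat\sigma}^2-\frac2n\sum_{i=1}^n\Delta_it(X_i),$$
and add a ridge penalty and a constraint on the total mass. With $m=\lceil\log n/(2a)\rceil$, let
$$\hat f_a=\operatorname*{argmin}_{t\in S_m,\ \int t=1}\Big(\zeta_n(t)+\frac1n|t-f_0|_a^2\Big).$$
Its coefficients solve a positive definite linear system of size $2m$. It requires no knowledge of $Q$, $V$ or $\sigma$.

## 3. Theoretical results

### 3.1. MISE bounds

Define the minimax risk
$$\mathcal R_n=\inf_{\tilde f}\sup_{f\in\mathcal A(a,Q)}\mathbb E_f\|\tilde f-f\|_2^2 .$$
The norm is taken over the whole circle, and $\tilde f$ may depend on the censoring law.

**Theorem 3.1.** *Let $a,Q>0$ and suppose (B). There are constants $c,C>0$, depending only on $a$, $Q$ and $V$, such that*
$$ce^{s_-}\le\liminf_{n\to\infty}\frac{\mathcal R_n}{r(n)}\le\limsup_{n\to\infty}\ \sup_{f\in\mathcal A(a,Q)}\frac{\mathbb E_f\|\hat f_a-f\|_2^2}{r(n)}\le Ce^{s_+}.$$

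See Section 5.5 for the proof. The next statement follows at once.

**Corollary 3.2.** *Suppose (B). If (S) holds, then $\mathcal R_n\asymp r(n)$. If (S) fails, then $\mathcal R_n/r(n)\to\infty$.*

*If (S) holds and $\mathcal X=\{x_*\}$, then for all large $n$,*
$$\mathcal R_n\asymp(n\bar\sigma)^{-\omega}(\log n)^{-3/2},\qquad \bar\sigma=\exp\Big(\frac1\omega\int_V\log\sigma\,d\mu_{x_*}\Big).$$
*The constants in this last estimate depend only on $a$, $Q$ and $V$. How large $n$ must be depends also on the censoring law.*

We now compare with truncated data, where the censored observations leave no trace. Let $\mathcal R_n^{\rm tr}$ be the minimax MISE over $\mathcal A(a,Q)$ based on $n$ independent draws from the law of $(X,W)$ given $X\in W$.

**Proposition 3.3.** *Suppose (B). Even if the censoring law is known,*
$$\liminf_{n\to\infty}\ n^{\omega}(\log n)^{1/2}\,\mathcal R_n^{\rm tr}>0 .$$

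This is proved in Section 5.6. With one blind arc and (S), a truncated sample is thus worse than a censored sample by at least a factor of order $\log n$. The reason is that the largest errors of continuation are bumps of width $(\log n)^{-1/2}$ at $x_*$. The count of censored observations controls the mass of such a bump, which leaves only a smaller error that changes sign. When $\mathcal X$ has two points, two bumps of opposite signs escape this control.

### 3.2. Adaptive estimation procedure

The estimator $\hat f_a$ depends on $a$. Over Sobolev classes under (A), the smoothness can be learned with no loss in rate. With a blind arc, a loss is unavoidable.

**Theorem 3.4.** *Let $a,Q,\varepsilon>0$ and suppose (B). Let $\tilde f_n$ be estimators with $\mathbb E_{f_0}\|\tilde f_n-f_0\|_2^2\le n^{-\omega-\varepsilon}$ for all large $n$. Then*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal A(a,Q)}\frac{\mathbb E_f\|\tilde f_n-f\|_2^2}{(\log n)^{\omega}\,r(n)}>0 .$$

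See Section 5.7 for the proof. By Lemma 2.1(iii), the theorem applies to every estimator whose risk is at most $n^{-\omega(a')+o(1)}$ on one class $\mathcal A(a',Q')$ with $a'>a$.

To attain this bound we select the smoothest density compatible with the data, an idea that goes back at least to Nemirovski ('85). Let $n\ge3$ and $\ell=\log n$. Call a bounded density $t$ *admissible* if, for every integer $m\ge\ell$ and every $g\in S_m$,
$$\Big|\sum_{i=1}^n\Delta_ig(X_i)-n\int gt\hat\sigma\Big|\le12\,\mathcal N_{m,t}(g),\qquad \mathcal N_{m,t}(g)=\Big(mn\int g^2t\hat\sigma\Big)^{1/2}+m\|g\|_\infty. \tag{3.1}$$
Let $\mathcal G=\{j/\ell:j\in\mathbb N,\ 1\le j\le\ell^2\}$. For $b\in\mathcal G$, the admissible densities in $f_0+\mathcal H_b$ form a closed convex set. Let $t_b$ be its element closest to $f_0$ in the norm $|\cdot|_b$, and let $M_b=|t_b-f_0|_b$. If the set is empty, put $M_b=\infty$. Define
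$$\hat b=\operatorname*{argmin}_{b\in\mathcal G}\,(M_b-b\ell),$$
taking the smallest minimizer. Set $\hat f^\star=t_{\hat b}$ if $M_{\hat b}\le n$, and $\hat f^\star=f_0$ otherwise. This estimator depends only on the data. We make no claim about its computational cost.

**Theorem 3.5.** *Suppose (B) and (S). For all $a,Q>0$,*
$$\sup_{f\in\mathcal A(a,Q)}\mathbb E_f\|\hat f^\star-f\|_2^2=\mathcal O\big((\log n)^{\omega}\,r(n)\big).$$

The proof, in Section 5.8, also gives a result with no condition on the windows.

**Corollary 3.6.** *Let the law of $(L,U)$ be arbitrary, with $L\ne U$ almost surely. If $f$ is real analytic, then $\mathbb E_f\|\hat f^\star-f\|_2^2=\mathcal O(n^{-\gamma})$ for some $\gamma>0$. If $f$ is entire, this holds for every $\gamma<1$.*

## 4. Examples

**Independent endpoints.** Suppose that $L$ and $U$ are independent and that $\sigma$ vanishes on an arc. Cut the circle inside that arc. Then $L<U$ almost surely, and $\sigma(x)=\mathbb P(L\le x)\mathbb P(U\ge x)$. Thus $V$ is a single arc, (B) holds, and $\nu=3/2$.

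**A fixed window.** Let $W=[-\alpha,\alpha]$ with $0<\alpha<\pi$. Then (S) holds, and $\mathcal X=\{\pi\}$ by symmetry. Put
$$H(z)=\log\big|y+\sqrt{y^2-1}\big|,\qquad y=\frac{2\cos z-1-\cos\alpha}{1-\cos\alpha},$$
with the branch for which $H\ge0$. This function is harmonic off $V$ and vanishes on $V$. The maximum principle gives $H/\max_\Gamma H\le1-w\le H/\min_\Gamma H$. Hence, as $a\to\infty$,
$$\omega(a)=1-\frac{2\log\cot(\alpha/4)}{a-2\log\sin(\alpha/2)+\mathcal O(e^{-a})}.$$
Up to rotation, Model 4 of Conanec (2025) has $\alpha=\pi/3$. Its minimax rate over $\mathcal A(a,Q)$ is $n^{-\omega(a)}(\log n)^{-3/2}$. Finite mixtures of von Mises densities are entire. For the density simulated there, $\hat f^\star$ therefore has MISE $\mathcal O(n^{-\gamma})$ on the whole circle, for every $\gamma<1$.

**The Szegő threshold.** Let $U=\pi$ and $L\in(0,1)$, with $\mathbb P(L\le x)=\exp(-x^{-\beta})$ for small $x$, where $\beta>0$. The visible set is $[0,\pi]$ for every $\beta$. The rate of the fixed window $[0,\pi]$ is attainable if and only if $\beta<1/2$.

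**Two blind arcs.** Let $W$ equal $[0,\alpha]$ or $[\pi,\pi+\alpha]$ with probability $1/2$ each, where $0<\alpha<\pi$. By symmetry $\mathcal X$ has two points, so the minimax rate is $n^{-\omega}(\log n)^{-1/2}$.

## 5. Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $a$, $Q$ and $V$. A constant $C_\sigma$, and the meaning of "large", may also depend on the censoring law. For basic potential theory we refer to Ransford ('95).

### 5.1. Proof of Lemma 2.1

(i) The density $\rho_z$ is $1/(2\pi)$ times the inner normal derivative of the Green function of $D$, summed over the two sides on $V$. Across a straight piece of boundary, the Green function extends harmonically by reflection, and its normal derivative is continuous and positive. Near an endpoint $e$ of $V$, the same holds in the local coordinate $\xi\mapsto\sqrt{\xi-e}$, which opens the slit. The chain rule produces the factor $d^{-1/2}$. Uniformity in $z$ follows from Harnack's inequality.

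(ii) Lift $w$ to the strip $|\operatorname{Im}z|<a$ in $\mathbb C$. It is bounded, superharmonic, harmonic off $V+2\pi\mathbb Z$, and zero on the two boundary lines. By the Riesz decomposition, it is the Green potential of a nonzero positive periodic measure $\mathfrak m$ on $V+2\pi\mathbb Z$. For real $x$ this reads
$$w(x)=\int\log\coth\frac{\pi|x-t|}{4a}\,d\mathfrak m(t).$$
The kernel has a positive second derivative for $x\ne t$. It decays exponentially together with its derivatives, so we may differentiate under the integral.

(iii) Write $w_a$ for $w$. If $a'>a$, then $w_{a'}-w_a$ is harmonic in $D$, zero on $V$ and positive on $\Gamma$. It is therefore positive on the blind arcs, and $\omega(a')>\omega(a)$.

As $a\to\infty$, $w_a$ increases to a bounded harmonic function on $(\mathbb C/2\pi\mathbb Z)\setminus V$ with boundary value $1$ on $V$. In the coordinate $e^{iz}$, its singularities at $0$ and $\infty$ are removable, so it equals $1$. By Dini's theorem the convergence is uniform on $\mathbb S^1$. ∎

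### 5.2. An extrapolation inequality

For $N>1$, let
$$\mathcal B_N=\{g\in\mathcal H_a:|g|_a^2+N\|g\|_\sigma^2\le1\},\qquad K_N(x)=\sup_{g\in\mathcal B_N}g(x)^2 .$$
Reproducing kernels of this kind are also the main tool of Grabovsky & Hovsepyan (2020).

**Proposition 5.1.** *Under (S), $\ \limsup_{N\to\infty}r(N)^{-1}\int K_N\le Ce^{s_+}$.*

*Proof. Step 1: a pointwise bound.* For each compact $E\subset D$ there is $C_E$, depending only on $a$, $V$ and $E$, such that
$$|g(z)|^2\le C_E\,N^{-w(z)}e^{s(z)}\qquad(z\in E,\ g\in\mathcal B_N). \tag{5.1}$$
By density and homogeneity, it suffices to prove this for a nonzero trigonometric polynomial $g$.

Let $v=1$ on $\Gamma$ and $v=N\sigma$ on $V$. By (2.1), $\int_{V\cup\Gamma}|g|^2v\le2$. Subharmonicity and Jensen's inequality give
$$\begin{aligned}
\log|g(z)|^2&\le\int\log\frac{|g|^2v}{\rho_z}\,d\mu_z+\int\log\rho_z\,d\mu_z-\int\log v\,d\mu_z\\
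&\le\log2+\int\log\rho_z\,d\mu_z-w(z)\log N+s(z).
\end{aligned}$$
The remaining integral is bounded on $E$ by Lemma 2.1(i). This proves (5.1).

*Step 2: localization.* Choose $\delta>0$ so that the closed discs of radius $2\delta$ centred at the points of $\mathcal X$ are disjoint and contained in $D$. For $x_*\in\mathcal X$, let $J=[x_*-\delta,x_*+\delta]$. On the part of $\mathbb S^1$ outside these intervals, $w\ge\theta$ for some $\theta\in(\omega,1)$.

The set $\{w\ge\theta\}$ is compact in $\mathcal C$. Its boundary lies in $\{w=\theta\}$, which is compact in $D$. By (5.1) and the maximum modulus principle,
$$K_N\le C_\sigma N^{-\theta}\quad\text{outside the intervals }J. \tag{5.2}$$
This region contributes $o(r(N))$.

*Step 3: Laplace's method.* On an interval $J$, put $F=N^{-w/2}e^{s/2}$. The function $s$ is continuous, and $w$ has a unique nondegenerate minimum on $J$. Hence, for $i\in\{1,2\}$ and $j\in\{0,1,2\}$,
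$$\int_J|x-x_*|^jF(x)^i\,dx\sim C_{ij}\,F(x_*)^i(\log N)^{-(j+1)/2}, \tag{5.3}$$
where $C_{ij}>0$ depends only on $i$, $j$ and $w''(x_*)$. By (5.1), $K_N\le CF^2$ on $J$. This proves the proposition when $\nu=1/2$.

*Step 4: the mass constraint.* Suppose $\mathcal X=\{x_*\}$. On the disc of radius $2\delta$, the functions $w$ and $s$ are harmonic and invariant under $z\mapsto\bar z$. Thus $F$ extends to a holomorphic function on the disc with $|F|^2=N^{-w}e^s$.

Let $g\in\mathcal B_N$ and $\phi=g/F$. By (5.1), $|\phi|\le C$ on the disc. Cauchy's estimate gives $|\phi'|\le C$ on $J$. Since $\int g=0$, (5.2) gives $|\int_JF\phi|\le C_\sigma N^{-\theta/2}$. Therefore
$$|\phi(x_*)|\int_JF\le C\int_J|x-x_*|F(x)\,dx+C_\sigma N^{-\theta/2}.$$
By (5.3) and $\theta>\omega$, we get $|\phi(x_*)|\le C(\log N)^{-1/2}$ for large $N$, uniformly in $g$. It follows that
$$K_N(x)\le CF(x)^2\Big((x-x_*)^2+\frac1{\log N}\Big)\qquad(x\in J).$$
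Integrating with (5.3) completes the proof. ∎

### 5.3. Construction of extremal functions

Let $\mathcal E$ be the vector space of real functions $h$ that are continuous on $\overline{\mathcal C}$, harmonic in $D$, zero on $V$, and satisfy $h(\bar z)=h(z)$. The next lemma produces analogues of the Chebyshev polynomials of a system of intervals; compare Widom ('69).

**Lemma 5.2.** *There is $C_0$, depending only on $a$ and $V$, with the following property. For each $h\in\mathcal E$ there is a function $T$, holomorphic on $\mathcal C$ and real on $\mathbb S^1$, such that*
$$|T|\le e^{C_0+|h|}\ \text{ on }\mathcal C,\qquad |T|\le1\ \text{ on }V,\qquad T\ge\tfrac12e^{-C_0+h}\ \text{ on }\mathbb S^1\setminus V .$$

*Proof.* Lift $h$ to $\mathbb C$, and let $\tilde h$ be a harmonic conjugate on the strip $0<\operatorname{Im}z<a$. It extends to the lifted blind arcs. It is constant on each of them, because $\partial_yh=0$ there.

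Let $P_j(h)$ be the increment of $\tilde h$ from the blind arc before a lift of $V_j$ to the blind arc after it. This does not depend on the lift. We claim that the linear map $P=(P_1,\dots,P_p):\mathcal E\to\mathbb R^p$ is onto.

By symmetry, $2P_j(h)$ is the period of the conjugate of $h$ around $V_j$, up to a fixed sign. With $w_j(z)=\mu_z(V_j)$, Green's formula expresses this period as $\pm\int_\Gamma h\,\partial_nw_j$. Suppose that $\sum_j\alpha_jP_j=0$ on $\mathcal E$. The values of $h\in\mathcal E$ on the upper circle of $\Gamma$ can be any continuous function. Hence $\sum_j\alpha_jw_j$ has zero normal derivative on $\Gamma$, where it also vanishes. By reflection and unique continuation it is identically zero. Its boundary value on $V_j$ is $\alpha_j$, so every $\alpha_j$ is zero. The claim follows.

Choose $h_1,\dots,h_p\in\mathcal E$ with $P_i(h_j)=2\pi\mathbf 1_{\{i=j\}}$, and put $C_0=\sum_j\sup|h_j|$. Given $h$, choose $t_j\in[0,1)$ so that $k=h+\sum_jt_jh_j$ satisfies $P(k)\in2\pi\mathbb Z^p$. Normalize $\tilde k$ to vanish on one blind arc. Then $\tilde k\in2\pi\mathbb Z$ on every blind arc, and
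$$T=\cosh(k+i\tilde k)$$
is holomorphic and $2\pi$-periodic on the upper strip.

Its imaginary part is $\sinh k\,\sin\tilde k$. This tends to $0$ at every real point: the first factor vanishes on $V$, and the second on the blind arcs. By Schwarz reflection, $T$ extends holomorphically to $\mathcal C$ and is real on $\mathbb S^1$. Finally, $|T|\le\cosh k$ everywhere, $T=\cosh k$ on the blind arcs, $k=0$ on $V$, and $|k-h|\le C_0$. ∎

**Proposition 5.3.** *Under (B), $\ \liminf_{N\to\infty}r(N)^{-1}\sup_{g\in\mathcal B_N}\|g\|_2^2\ge ce^{s_-}$.*

*Proof. Step 1: the weight.* Fix $A>0$ and let $\varphi=\min(A,\log(1/\sigma))$. The Fejér means of $\varphi/2$ converge boundedly almost everywhere, and $\int_Ve^\varphi\sigma\le|V|<2\pi$. So there is a real trigonometric polynomial $q$ with
$$\int_Ve^{2q}\sigma\le2\pi,\qquad 2\int_Vq\,d\mu_x\ge\int_V\varphi\,d\mu_x-1\quad(x\in\mathcal X). \tag{5.4}$$

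Extend $q$ holomorphically, and let $u(z)=\int_Vq\,d\mu_z$. The function $u$ has boundary values $q$ on $V$ and $0$ on $\Gamma$. With $\lambda=\frac12\log N$, the function
$$h=\lambda(1-w)+u-\operatorname{Re}q$$
belongs to $\mathcal E$. Take $T$ from Lemma 5.2 and set $G=e^{q-\lambda}T$.

In the rest of this proof, how large $N$ must be may depend on $q$. For large $N$, we have $h=\lambda-\operatorname{Re}q\ge0$ on $\Gamma$. Lemma 5.2 and the maximum modulus principle then give
$$|G|\le e^{C_0}\ \text{ on }\mathcal C,\qquad |G|\le N^{-1/2}e^q\ \text{ on }V,\qquad G\ge cN^{-w/2}e^u\ \text{ on }\mathbb S^1\setminus V. \tag{5.5}$$
In particular, $N\|G\|_\sigma^2\le2\pi$.

Let $\eta=(\log N)^{-1/2}$ and $I_x=[x-\eta,x+\eta]$. For $x\in\mathcal X$ and large $N$, we have $w\le\omega+C\eta^2$ and $u\ge u(x)-1$ on $I_x$. Hence
$$G^2\ge cN^{-\omega}e^{2u(x)}\quad\text{on }I_x. \tag{5.6}$$

*Step 2: zero mass.* We fix two real trigonometric polynomials $\tau_1,\tau_2$. If $\mathcal X=\{x_*\}$, take $\tau_1=1$ and $\tau_2=\sin(\cdot-x_*)$. Otherwise, pick distinct $x_1,x_2\in\mathcal X$ and require $\tau_i(x_j)=\mathbf 1_{\{i=j\}}$.

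There is a unit vector $(t_1,t_2)$ such that $\tau=t_1\tau_1+t_2\tau_2$ satisfies $\int G\tau=0$. By (2.1), (5.4) and (5.5), the function $g=cG\tau$ belongs to $\mathcal B_N$ for a suitable $c$.

In the first case,
$$\int_{I_{x_*}}\tau^2=2\eta t_1^2+t_2^2\int_{-\eta}^\eta\sin^2y\,dy\ge c\eta^3 .$$
In the second case, $\tau^2\ge1/4$ on $I_{x_1}$ or on $I_{x_2}$ for large $N$. In both cases, (5.4) and (5.6) give
$$\|g\|_2^2\ge c\,r(N)\min_{x\in\mathcal X}\exp\Big(\int_V\varphi\,d\mu_x\Big).$$
The constant does not depend on $A$ or $q$. Let $N\to\infty$, and then let $A\to\infty$ by monotone convergence. ∎

### 5.4. Two probabilistic lemmas

The first lemma replaces $\sigma$ by $\hat\sigma$ without a lower bound on either.

**Lemma 5.4.** *Let $Y=1+n\int(\sigma-2\hat\sigma)_+$. Then $\mathbb EY^2$ is bounded by an absolute constant. For $1<N\le n$, $g\in\mathcal H_a$ and $x\in\mathbb S^1$,*
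$$g(x)^2\le CY\,K_N(x)\big(|g|_a^2+N\|g\|_{\hat\sigma}^2\big).$$

*Proof.* Chernoff's bound gives $\mathbb P(\hat\sigma(x)<\sigma(x)/2)\le e^{-n\sigma(x)/8}$. By the Cauchy–Schwarz inequality,
$$\mathbb E(Y-1)^2\le2\pi\int(n\sigma)^2e^{-n\sigma/8},$$
and the integrand is bounded by an absolute constant. Next,
$$N\|g\|_\sigma^2\le2N\|g\|_{\hat\sigma}^2+(Y-1)\|g\|_\infty^2 .$$
We conclude by (2.2) and the definition of $K_N$. ∎

The second lemma is the two-point argument of Lepski ('90) and Brown & Low ('96).

**Lemma 5.5.** *Consider $n$ independent observations, with common law $\mathsf P_0$ under $f_0$ and $\mathsf P_1$ under $f_1$. Suppose $\chi^2(\mathsf P_1,\mathsf P_0)\le1/N$. Let $\delta=\|f_1-f_0\|_2$, and let $R_j=\mathbb E_{f_j}\|\tilde f-f_j\|_2^2$ for an estimator $\tilde f$. Then*
$$R_0\ge e^{-n/N}\delta^2/16\qquad\text{or}\qquad R_1\ge\delta^2/8 .$$

*Proof.* Let $E=\{\|\tilde f-f_0\|_2\ge\delta/2\}$. If the first inequality fails, Markov's inequality gives $\mathbb P_{f_0}(E)\le e^{-n/N}/4$. By the Cauchy–Schwarz inequality,
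$$\mathbb P_{f_1}(E)^2\le(1+1/N)^n\,\mathbb P_{f_0}(E)\le1/4 .$$
Outside $E$ we have $\|\tilde f-f_1\|_2\ge\delta/2$, which gives the second inequality. ∎

### 5.5. Proof of Theorem 3.1

*Upper bound.* Let $f\in\mathcal A(a,Q)$ and $f_m=\Pi_mf$. Then $\|f\|_\infty\le C$ and $\|f-f_m\|_2^2\le Q^2/n$. Put
$$Z_n(g)=\sum_{i=1}^n\Big(\Delta_ig(X_i)-\int_{W_i}gf\Big).$$
Given the windows, this is a sum of independent centred variables. Its variance is at most $n\int g^2f\hat\sigma$.

On $S_m\cap\mathcal H_a$, use the scalar product $\langle g,h\rangle_*=\langle g,h\rangle_a+n\int gh\hat\sigma$. The normal equations for $\hat f_a$ are
$$\langle\hat f_a-f_m,g\rangle_*=Z_n(g)-\langle f_m-f_0,g\rangle_a+n\int(f-f_m)g\hat\sigma\qquad(g\in S_m\cap\mathcal H_a).$$
Each of the last two terms is at most $Q\|g\|_*$ in absolute value.

Take for $g$ the element $k_x$ that represents evaluation at $x$. It depends only on the windows. Hence
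$$\mathbb E\big[(\hat f_a-f_m)^2(x)\mid W_1,\dots,W_n\big]\le(\|f\|_\infty+4Q^2)\|k_x\|_*^2 .$$
By Lemma 5.4, $\|k_x\|_*^2=\sup_{\|g\|_*\le1}g(x)^2\le CYK_n(x)$. Therefore
$$\mathbb E_f\|\hat f_a-f\|_2^2\le C\int K_n+\frac{Q^2}n .$$
Under (S), Proposition 5.1 gives the upper bound. If (S) fails, then $s_+=\infty$ and there is nothing to prove.

*Lower bound.* Let $g\in\mathcal B_N$ and $f_1=f_0+\kappa g$. By (2.2), $f_1\in\mathcal A(a,Q)$ if $\kappa>0$ is small enough.

Given $W$, an observation has density $f$ on $W$ and is censored with probability $1-\int_Wf$. Under (B), $|W|\le|V|$ almost surely. The Cauchy–Schwarz inequality then gives
$$\chi^2(\mathsf P_1,\mathsf P_0)=2\pi\kappa^2\,\mathbb E\Big[\int_Wg^2+\frac{(\int_Wg)^2}{2\pi-|W|}\Big]\le\frac{4\pi^2\kappa^2}{2\pi-|V|}\|g\|_\sigma^2\le\frac1N, \tag{5.7}$$
for a choice of $\kappa$ depending only on $a$, $Q$ and $V$. Lemma 5.5 with $N=n$ yields
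$$\mathcal R_n\ge\frac{\kappa^2}{16e}\sup_{g\in\mathcal B_n}\|g\|_2^2 .$$
Proposition 5.3 completes the proof. ∎

### 5.6. Proof of Proposition 3.3

Take $G$ from Section 5.3 with $q=0$ and $N=n$. By (5.5) and (5.6),
$$|G|_a\le C,\qquad |G|\le n^{-1/2}\text{ on }V,\qquad \|G\|_2^2\ge cn^{-\omega}(\log n)^{-1/2}.$$
Set $f_1=(f_0+\kappa G)/(1+\kappa\int G)$. For a small fixed $\kappa>0$, we have $f_1\in\mathcal A(a,Q)$ and $2\pi\kappa\|G\|_\infty\le1/2$.

A truncated observation has density $f(x)\mathbf 1_{\{x\in W\}}/\int f\sigma$ with respect to the product of $dx$ and the law of $W$. With $\xi=2\pi\kappa G(X)$, the likelihood ratio is $(1+\xi)/(1+\mathbb E_0\xi)$, where $\mathbb E_0$ refers to the truncated law under $f_0$. Thus
$$\chi^2(\mathsf P_1,\mathsf P_0)\le4\,\mathbb E_0\xi^2\le16\pi^2\kappa^2/n\le1/n$$
for small $\kappa$.

Moreover, $|\int G|\le(2\pi-|V|)^{1/2}\|G\|_2+2\pi n^{-1/2}$, and $n^{-1/2}=o(\|G\|_2)$. For large $n$, it follows that
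$$\|f_1-f_0\|_2^2=\frac{\kappa^2}{(1+\kappa\int G)^2}\Big(\|G\|_2^2-\frac{(\int G)^2}{2\pi}\Big)\ge c\|G\|_2^2 .$$
Lemma 5.5 with $N=n$ gives the result. ∎

### 5.7. Proof of Theorem 3.4

Take $N=2n/(\varepsilon\log n)$. Since $s_-\ge0$, Proposition 5.3 and (5.7) provide, for large $n$, a density $f_1\in\mathcal A(a,Q)$ with $\chi^2(\mathsf P_1,\mathsf P_0)\le1/N$ and
$$\|f_1-f_0\|_2^2\ge c\,r(N)\sim c\,(\varepsilon/2)^\omega(\log n)^\omega r(n).$$
The first alternative in Lemma 5.5 would give $R_0\ge cn^{-\varepsilon/2}r(N)$. For large $n$ this contradicts the hypothesis. Hence the second alternative holds. ∎

### 5.8. Proof of Theorem 3.5

Let $f\in\mathcal A(a,Q)$ and $N=n/\ell$.

*Step 1: the true density is admissible.* We use Bernstein's inequality in the following form (see Boucheron, Lugosi & Massart (2013)). Let $Z$ be a sum of independent centred variables bounded by $M$, with total variance at most $v$. Then $\mathbb P(|Z|>\sqrt{2vy}+My/3)\le2e^{-y}$ for all $y>0$.

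Condition on the windows, and take $M=2\|g\|_\infty$ and $y=8m$. For each $g\in S_m$, this gives $|Z_n(g)|\le6\,\mathcal N_{m,f}(g)$ outside an event of probability at most $2e^{-8m}$.

The map $\mathcal N_{m,f}$ is a norm on $S_m$. Its unit sphere has a $1/2$-net with at most $5^{2m+1}\le e^{5m}$ points. The supremum of $|Z_n|$ on the sphere is at most twice its maximum on the net. Hence $f$ is admissible outside an event of probability at most
$$\sum_{m\ge\ell}2e^{-3m}\le3n^{-3}.$$
Since $\|\hat f^\star-f\|_2\le n+Q$, this event contributes $\mathcal O(1/n)$ to the MISE. From now on, suppose that $f$ is admissible and $n$ is large.

*Step 2: consequences of the selection rule.* Put $\hat M=M_{\hat b}$ and $\xi=(\hat b-a)\ell$. The point $b_0=\lfloor a\ell\rfloor/\ell$ belongs to $\mathcal G$, and $M_{b_0}\le Q$. Comparing $\hat b$ with $b_0$ gives
$$0\le\hat M\le Q+1+\xi. \tag{5.8}$$
Consequently $\hat b\ge a-(Q+1)/\ell\ge a/2$ and $\hat M\le C\ell^2\le n$. In particular $\hat f^\star=t_{\hat b}$.

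Let $m=\lceil(1+4/a)\ell\rceil$ and $g=\Pi_m(\hat f^\star-f)$, so that $g\in\mathcal H_a$. By (2.2) with width $a/2$,
$$\|\hat f^\star-f-g\|_\infty\le Cn^{-2}(\hat M+Q)\le1/n. \tag{5.9}$$
Set $B=1+|g|_a$. Since $(a-\hat b)_+m\le C$, we have
$$B\le1+Q+\hat Me^{(a-\hat b)_+m}\le C(1+\hat M)\le C\ell^2. \tag{5.10}$$

*Step 3: the error in terms of $B$.* By (2.2) and (5.9), the functions $g$, $f$ and $\hat f^\star$ are bounded by $CB$. Apply (3.1) to this $g$, with $t=f$ and with $t=\hat f^\star$. Subtracting and using (5.9), we obtain
$$n\|g\|_{\hat\sigma}^2\le C\big(\sqrt{mnB}\,\|g\|_{\hat\sigma}+mB\big).$$
Hence $N\|g\|_{\hat\sigma}^2\le CB$. Lemma 5.4 now gives
$$\|g\|_2^2\le CYB^2\int K_N. \tag{5.11}$$

*Step 4: a better bound on $B$.* By (5.10), (5.11) and Proposition 5.1, we have $\|g\|_2\le\sqrt Y\,n^{-\omega/4}$ for large $n$. We claim that $B\le C\sqrt Y$. If $\xi\le0$, this follows from (5.8) and (5.10).

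If $\xi>0$, split the Fourier series of $g$ at $m_0=\omega\ell/(4a)$. The frequencies $|k|\le m_0$ contribute to $|g|_a$ at most $e^{am_0}\|g\|_2\le\sqrt Y$. By (5.8), the other frequencies contribute at most
$$Q+\hat Me^{-(\hat b-a)m_0}\le Q+(Q+1+\xi)e^{-\omega\xi/(4a)}\le C .$$
This proves the claim.

Returning to (5.11), we get $\|g\|_2^2\le CY^2\int K_N$. Together with (5.9), Step 1, Lemma 5.4 and Proposition 5.1, this gives
$$\mathbb E_f\|\hat f^\star-f\|_2^2\le C\int K_{n/\ell}+\frac Cn=\mathcal O\big((\log n)^\omega r(n)\big),$$
uniformly over $\mathcal A(a,Q)$. ∎

### 5.9. Proof of Corollary 3.6

Almost every window contains a closed arc of positive length with rational endpoints. One such arc $V$ is therefore contained in $W$ with positive probability. Then $\inf_V\sigma>0$, so (S) holds for this $V$.

The proofs of Proposition 5.1, Lemma 5.4 and Theorem 3.5 never use that $\sigma$ vanishes outside $V$. The bound of Theorem 3.5 thus holds with $\omega(a)$ computed from this arc. A real analytic density belongs to $\mathcal A(a,Q)$ for some $a$ and $Q$. An entire density belongs to such a class for every $a$, and $\omega(a)\to1$ by Lemma 2.1(iii). ∎
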